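\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\U}{\mathcal{U}}
\newcommand{\IC}{\mathrm{IC}}
\newcommand{\Ex}{\mathbb{E}}

\title{Resistance to All Standard Types of Control Can Hold\\
on Average over Uniformly Random Elections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
Hemaspaandra, Hemaspaandra, and Rothe built an election system with easy
winner determination for which twenty types of electoral control are
NP-hard. They raised the issue of whether such hardness can hold on
average, or frequently.

We construct a single artificial election system, anonymous, blind to
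candidate names, and computable in polynomial time, for which each of
the twenty-two now-standard control problems (in the unique-winner
model) is NP-complete and is also average-case NP-complete, under
randomized reductions, with respect to uniformly random votes. For
nineteen of the types, hardness extends to almost all elections of
suitably chosen polynomial sizes: If one-way functions exist, then at
those sizes control is almost always possible, yet an efficient chair
almost never achieves it. No anonymous, neutral system can do this for
the other three types: When the numbers of candidates and voters are
large and polynomially related, a simple attack almost always succeeds.
\end{abstract}

\section{Introduction}

Whoever organizes an election may be able to change its result without
touching a ballot, by deciding who runs, who votes, or how the contest
is divided into rounds. Bartholdi, Tovey, and Trick~\cite{BTT} called
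this \emph{control}, and suggested defending against it by making the
task of the organizer (the chair) NP-hard. Their constructive control
problems, together with later destructive versions and
refinements~\cite{HHR07,FHHR}, make up today's twenty-two standard
control types.

How much of this defense can one system offer? Hemaspaandra,
Hemaspaandra, and Rothe~\cite{HHR09} proved that a hybrid of three
systems has a polynomial-time winner problem and resists all twenty types
that were standard at the time, and they noted that their method covers
all twenty-two. Later work concentrated on natural systems. Copeland
voting resists all constructive types~\cite{FHHR}, and fallback
voting~\cite{EFRS} and normalized range voting~\cite{Men} each resist
twenty of the twenty-two types.

These are worst-case results. The hybrid of~\cite{HHR09}, in particular,
chooses a constituent by inspecting the candidates' names, and on nearly
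all inputs it chooses the same one. Its authors discuss this objection at
length, and single out average-case NP-hardness in the sense of
Levin~\cite{Lev}, along with frequency of hardness, as a long-term issue.
There are grounds for pessimism. Manipulation by voters is subject to
general typical-case easiness theorems~\cite{CS,IKM}, and in experiments
heuristics often solve NP-hard control problems (see~\cite{RS}). So one
might expect the following to be a theorem.
\begin{quote}
Every election system with easy winner determination has a standard
control problem that is easy on average when the votes are uniformly
random.
\end{quote}

We show that this statement is false unless all of NP is easy on average.
We also determine for which control types hardness on average can be
strengthened to hardness almost always. Our results, all in the
unique-winner model of~\cite{HHR09}, are as follows.
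\begin{enumerate}
\item There is an anonymous, candidate-anonymous, polynomial-time system
$\U$ for which all twenty-two control problems are NP-complete and, under
randomized reductions, average-case NP-complete with respect to uniformly
random votes (Theorem~\ref{t:main}). This uses no unproven assumption.
\item For nineteen types, every NP problem on uniform inputs can be turned
into a control problem for $\U$ on almost exactly uniform elections of
suitable polynomial sizes. Thus, if one-way functions exist, there are
sizes at which control is almost always possible and almost never
feasible (Corollary~\ref{c:often}).
\item The other three types are the destructive partition types in which
ties eliminate. For every anonymous, neutral system, they can be exerted
by a simple attack on almost all large elections with polynomially
related numbers of candidates and voters (Theorem~\ref{t:limits}).
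\end{enumerate}

The distribution is essential to these statements. Livne~\cite{Liv}
showed that NP-complete problems with suitable padding properties are
average-case complete under \emph{some} efficiently computable
distribution, but that distribution is built from the reduction. We use
impartial culture, the usual model of a random election. Xia and
Zheng~\cite{XZ} prove hardness results for elections in a semi-random
model; those concern winner determination, and an adversary chooses the
voters' distributions. We know of no published average-case completeness
theorem for control under impartial culture.

Several of our ingredients have earlier sources. Switching among simple
rules by a feature that control leaves intact is the central idea
of~\cite{HHR09}; our switch is the size of the election. Our universal
NP relation is a form of bounded halting (see~\cite{BT}). Sending a
message by adjusting a few parities of random data is a standard device
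in steganography. The candidate-partition half of
Theorem~\ref{t:limits} is a variant of Mossel's theorem that
low-influence pairwise rules rarely have a Condorcet
winner~\cite[Theorem~1.5]{Mos}. We include a direct proof because we need
all anonymous, neutral rules, with ties allowed. The voter-partition half
combines the Efron--Stein decomposition with an ordering argument like
the one Pluh\'ar~\cite{Plu} used for hypergraph coloring.

Section~\ref{s:defs} gives the definitions, presents $\U$, and discusses
its limitations. Section~\ref{s:results} proves the hardness results and
states the matching limits. Appendix~\ref{a:defer} contains the deferred
proofs.

\section{Elections, Control, and Random Instances: Definitions and
Discussion}\label{s:defs}

\subsection{Elections}

An election $(C,V)$ has a set $C$ of $m$ candidates and a list $V$ of $n$
votes, each a linear order on $C$. Position~1 is the top of a vote. When
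candidates are removed, the votes are restricted to those who remain. An
election system maps each election to a set of winners. It is
\emph{anonymous} if the order of the list $V$ is irrelevant, and
\emph{neutral} if it commutes with permutations of $C$. It is
\emph{candidate-anonymous}~\cite{HHR09} if it commutes with all one-to-one
renamings of the candidates. The last property implies neutrality, and
the hybrid of~\cite{HHR09} lacks it.

The \emph{margin} $M(d,d')$ is the number of voters who prefer $d$ to $d'$
minus the number who prefer $d'$ to $d$. If it is positive, $d$
\emph{beats} $d'$. A Condorcet winner beats all other candidates. We use
four simple rules. \emph{Borda} gives a candidate $m-i$ points for each
vote that has it in position~$i$, and \emph{$Q$-approval} gives one point
for each vote that has it in the top $Q$ positions; both elect all
highest scorers. \emph{Black} elects the Condorcet winner if there is
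one, and the Borda winners otherwise. \emph{Tie} elects everyone.

\subsection{Types of Control}

Each control instance has a distinguished candidate $c$. A
\emph{constructive} chair wants $c$ to be the unique winner, and a
\emph{destructive} chair wants the opposite. Each goal is combined with
each of the following eleven kinds of action~\cite{BTT,HHR07,FHHR}.
\begin{description}
\item[Adding (three kinds).] Add any number of candidates from a given
set of spoilers, or at most $k$ of them, or at most $k$ voters from a
given list of unregistered voters. Candidate $c$ is not a spoiler.
\item[Deleting (two kinds).] Delete at most $k$ candidates other than $c$,
or at most $k$ voters.
\item[Partition of candidates (two kinds).] Split $C$ into $(C_1,C_2)$.
The survivors of $(C_1,V)$ meet all of $C_2$ in a final round.
\item[Run-off partition of candidates (two kinds).] Split $C$ into
$(C_1,C_2)$. The survivors of $(C_1,V)$ and $(C_2,V)$ meet in a final round.
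\item[Partition of voters (two kinds).] Split $V$ into $(V_1,V_2)$. The
survivors of $(C,V_1)$ and $(C,V_2)$ meet in a final round.
\end{description}
Parts may be empty, and all of $V$ votes in a final round. In model TP
(ties promote) all winners of a first-round election survive. In model TE
(ties eliminate) only a unique winner does. The \emph{uncontrolled
election} is the one-round election in which nothing has been added or
deleted.

The control problem asks whether some action achieves the chair's goal. A
system \emph{resists} a control type if this problem is NP-hard and the
chair can sometimes achieve a goal that fails in the uncontrolled
election. We call the three destructive partition types in model TE
\emph{exceptional}, and the other nineteen types \emph{regular}.

\subsection{Hardness on Average}

The \emph{size} $\sigma$ of an instance lists its numbers of candidates
and voters and, where applicable, its number of spoilers or unregistered
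voters and its limit $k$. Under the \emph{impartial culture} distribution
$\IC(\sigma)$, the candidates are named $1,2,\ldots$, and all votes are
independent and uniform. For constructive types, $c$ is a uniformly
random nonspoiler. For destructive types, $c$ is a uniformly random
winner of the uncontrolled election, since nothing needs to be done
against a loser. (The system we construct always has a winner.) The
distribution $\IC_N$ first picks $\sigma$ uniformly among the legal sizes
with entries at most $N$, and then draws from $\IC(\sigma)$.

We use Levin's domination condition with randomized reductions
(see~\cite{BT}).

\begin{definition}\label{d:avg}
A control problem in NP is \emph{average-case NP-complete} if for each
$L\in\mathrm{NP}$ there are polynomials $N$ and $p$ and a randomized
polynomial-time map $\rho$, whose output is an instance or ``fail,'' such
that for all $\ell\ge1$:
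\begin{enumerate}
\item For every $y\in\{0,1\}^\ell$, with probability at least $9/10$,
$\rho(y)$ is an instance whose answer is Yes exactly if $y\in L$.
\item For uniformly random $y\in\{0,1\}^\ell$ and each instance $I$, we
have $\Pr[\rho(y)=I]\le p(\ell)\,\IC_{N(\ell)}(I)$.
\end{enumerate}
\end{definition}

Drawing $c$ uniformly in the destructive cases as well would lower the
probability of an instance by a factor of at most $m$. So our
completeness results hold for that convention too.

\subsection{Our Election System: Definition and Discussion}

The plan is that a random election should display an instance $x$ of an
NP problem, and that the chair should get its way only by supplying a
witness for $x$. We read $x$ from the \emph{signs} of certain large random
sums, which a few deletions cannot change. We read the witness from
\emph{parities}, which a few deletions can set at will.

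\paragraph{A universal relation.}
Fix a standard enumeration $N_1,N_2,\ldots$ of nondeterministic Turing
machines with binary branching, in which each machine appears infinitely
often. Call $\lambda$ \emph{admissible} if $\lambda=2^g(2\ell+1)^g$ for
integers $g\ge2$ and $\ell\ge1$. Then $\lambda$ determines $g$ and $\ell$.
For $x,w\in\{0,1\}^\lambda$, let $R(x,w)$ say that $N_g$ accepts
$x_1\cdots x_\ell$ within $\lambda$ steps when its choices are taken
from~$w$. This relation is in P. Call $x$ \emph{solvable} if $R(x,w)$
holds for some $w$. For each $L\in\mathrm{NP}$ there are arbitrarily large
$g$ such that, for all $\ell\ge1$ and all $x$ of length
$\lambda=2^g(2\ell+1)^g$,
\begin{equation}\label{e:univ}
x\text{ is solvable}\iff x_1\cdots x_\ell\in L.
\end{equation}

\paragraph{Modes.}
For admissible $\lambda$, put
\[
k=\lambda^2,\qquad Q=8\lambda,\qquad t=\lambda^{12}.
\]
With parameter $\lambda$, an election is
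\begin{itemize}
\item in \emph{mode} C$i$, $1\le i\le5$, if $n=2t^{16}+2i+1$ and $m\le t$;
\item in \emph{mode} V$i$, $1\le i\le4$, if $m=Q(t^3+i)$ and $n\le t$.
\end{itemize}
In a C-mode we have $m<n$, and $n$ determines $(\lambda,i)$. In a V-mode we
have $n<m$, and $m$ determines $(\lambda,i)$. So an election has at most
one mode and parameter. Its \emph{items} are its candidates in a C-mode
and its voters in a V-mode. We write $E-K$ for election $E$ with the set
$K$ of items removed. Removing items preserves the mode and the parameter.

\paragraph{Labels.}
There are $Q$ labels: \emph{sign labels} $p_j$ and $q_j$
($1\le j\le\lambda$), \emph{witness labels} $u_j$ ($1\le j\le\lambda$),
$2\lambda$ \emph{check labels}, and $3\lambda$ \emph{blanks}.

In a C-mode all margins are odd. The $2Q$ odd residues modulo $4Q$ form
$Q$ classes $\{r,-r\}$, which we identify with the labels. A pair
$\{d,d'\}$ gets the class of $M(d,d')$, and we also call this the
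\emph{label of item $d'$ at $d$}. Let $D_j$ be the number of pairs labeled
$p_j$ minus the number labeled $q_j$.

In a V-mode we identify the labels with the residues modulo $Q$. The
\emph{label of a voter at $d$} is the position of $d$ in that vote,
modulo~$Q$. If there is a unique Borda winner $b$, let $D_j$ be the number
of voters with label $p_j$ at $b$ minus the number with label $q_j$
at~$b$. Otherwise let $D_j=0$.

In either case, the election \emph{displays} the string
$x\in\{0,1\}^\lambda$ in which $x_j=1$ exactly if $D_j>0$. The \emph{word}
of a candidate $d$ is the string whose $j$th bit is the parity of the
number of items with label $u_j$ at $d$. Candidate $d$ is \emph{marked}
if each check label occurs an odd number of times at $d$.

\begin{definition}
An election is \emph{open} if it is in some mode, has exactly $t-k$ items,
has exactly one marked candidate, and $R(x,w)$ holds for the displayed
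string $x$ and the marked candidate's word $w$.

In an open election, the system $\U$ elects the marked candidate alone. In
any other election that is in some mode, $\U$ uses the base rule given in
Table~\ref{tab}. In all remaining elections it uses Borda.
\end{definition}

\begin{table}[t]
\centering\small
\begin{tabular}{|l|p{5.6cm}|p{7cm}|}
\hline
Mode & Base rule & Control types served (and how many)\\
\hline\hline
C1 & Borda & Adding or deleting candidates, both goals (6)\\ \hline
C2 & Borda if $m\in\{t-1,t\}$; else Tie &
Constructive (run-off) partition of candidates, TE (2)\\ \hline
C3 & Borda if $m=t$; Black if $m=k+1$; else Tie &
Constructive (run-off) partition of candidates, TP (2)\\ \hline
C4 & Borda if $m=t$; else Tie &
Destructive (run-off) partition of candidates, TP (2)\\ \hline
C5$^*$ & Black &
Destructive (run-off) partition of candidates, TE (2)\\ \hline\hline
V1 & Borda & Adding or deleting voters, both goals (4)\\ \hline
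V2 & Borda if $n=t$; else Tie &
Constructive partition of voters, TE (1)\\ \hline
V3 & Borda if $n\in\{k,t\}$; else Tie &
Partition of voters, TP, both goals (2)\\ \hline
V4$^*$ & $Q$-approval & Destructive partition of voters, TE (1)\\ \hline
\end{tabular}
\caption{The modes of $\U$. Stars indicate the exceptional types.}
\label{tab}
\end{table}

The system $\U$ is computable in polynomial time, and it has a winner
whenever there is a candidate. Its definition refers neither to candidate
names nor to the order of the votes, so it is anonymous and
candidate-anonymous.

\subsection{Discussion of Some Limitations}

First, $\U$ is artificial, and at some sizes it always declares a tie.
Like the hybrid of~\cite{HHR09}, it serves to settle which general
theorems about control can be true. It is not a proposal for real
elections.

Second, our hard instances have special, and very large, polynomial sizes.
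Each such size has inverse-polynomial weight in $\IC_N$, which is all that
average-case completeness needs. By contrast, the name patterns that
activate the nondefault constituents of the hybrid are exponentially
rare. Our almost-always hardness results, however, are statements about
these chosen sizes. We do not claim them for all sizes.

\section{Resistance and Random Elections: Worst Case, Average Case, and
Almost All Cases}\label{s:results}

Our main result is the following.

\begin{theorem}\label{t:main}
Let $\Phi$ be any of the twenty-two standard control types.
\begin{enumerate}
\item $\U$ resists $\Phi$, and its $\Phi$-control problem is NP-complete.
\item Its $\Phi$-control problem is average-case NP-complete.
\item If $\Phi$ is regular, then for each $L\in\mathrm{NP}$ there are sizes
$\sigma_\ell$, with entries polynomial in $\ell$, and a randomized
polynomial-time map $\rho$ with the following properties. For uniform
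$y\in\{0,1\}^\ell$, the distribution of $\rho(y)$ is within total
variation distance $O(1/\ell)$ of $\IC(\sigma_\ell)$. For every
$y\in\{0,1\}^\ell$, with probability $1-O(1/\ell)$, control is possible in
$\rho(y)$ exactly if $y\in L$, and every successful action yields in
polynomial time a witness for $y$ (with respect to an NP machine for $L$
fixed in advance).
\end{enumerate}
\end{theorem}

Throughout the proof, $\lambda$ is admissible and larger than a suitable
absolute constant. The constants implicit in $O$ and $\Omega$ are absolute.

\subsection{When Control Means Finding a Witness}

Fix $\Phi$. A \emph{standard instance} $(E,c)$ consists of a distinguished
candidate $c$ and an election $E$ with exactly $t$ items, in the mode that
serves $\Phi$. For the adding types, the last $2k$ items of $E$ are the
spoilers or unregistered voters. The limit, if $\Phi$ has one, is $k$.

A candidate is \emph{safe} if it is the unique Borda winner of $E-K$ for
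every set $K$ of at most $2k$ items that does not contain it. It is
\emph{hopeless} if it is a Borda winner of no such $E-K$.

\begin{definition}
A standard instance is \emph{prepared}, with a \emph{pool} $P$ of $2k$
items and a \emph{target} candidate $a$, if the following hold.
\begin{itemize}
\item[(P1)] We have $a=c$ if $\Phi$ is constructive, and $a\ne c$ otherwise.
In C-modes, $a,c\notin P$. For the adding types, $P$ consists of the last
$2k$ items.
\item[(P2)] Except in mode C5, some candidate $b$ is safe. If $\Phi$ is
constructive, $c$ is hopeless. If $\Phi$ is destructive and regular, $c=b$.
\item[(P3)] In mode C3, some candidate $f\notin P$ beats all members
of~$P$. In mode C5, $c$ is the Condorcet winner. In mode V3, $a$ is the
unique Borda winner for every set of $k$ voters from $P$. In mode V4, $c$
is in the top $Q$ positions of exactly three voters, none of them in $P$,
and each other candidate is in the top $Q$ positions of at most one voter.
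\end{itemize}
A prepared instance \emph{carries} $x\in\{0,1\}^\lambda$ if also the
following hold.
\begin{itemize}
\item[(L1)] For every set $K$ of $k$ items, $E-K$ displays $x$.
\item[(L2)] For every $w\in\{0,1\}^\lambda$ there is a set $K\subseteq P$
of $k$ items such that, in $E-K$, the target has word $w$ and is the only
marked candidate.
\end{itemize}
\end{definition}

\begin{lemma}\label{l:det}
In a prepared instance, the chair's goal fails in the uncontrolled
election. If the instance carries $x$, then control is possible exactly if
$x$ is solvable, and any successful action yields in polynomial time a $w$
with $R(x,w)$.
\end{lemma}

\begin{proof}
The uncontrolled election has $t$ or $t-2k$ items, so it is not open. The
first claim thus follows from (P2) and (P3).

We next show that an action fails if it leads to no open election of the
form $E-K$. Note that every election evaluated has the form $E-K$, except
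possibly the final round after a partition of voters.
\begin{description}
\item[C1, V1.] The resulting election lacks at most $2k$ items of $E$ and
is decided by Borda. Candidate $c$ is hopeless in the constructive case
and safe in the destructive case.
\item[C2.] Candidate $c$ is the unique winner of no candidate set other
than $\{c\}$. So it must be the only finalist, and its part of the
partition must be $\{c\}$. But then the other part sends $b\ne c$ to the
final round, whether or not that part holds a first round.
\item[C3.] A first round with all $t$ candidates eliminates $c$. Otherwise,
only a part of size $k+1$ can lose members, and at most one part has that
size. So there are at least $t-k$ finalists. The final round uses Tie or
is the Borda election $E$, and $c$ is not its unique winner.
\item[C4.] A first round with all $t$ candidates leaves $c$ as the only
finalist. Otherwise the final round is $E$. Either way $c$ wins alone.
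\item[C5.] Candidate $c$ is the unique winner of every candidate set that
contains it.
\item[V2.] A part has a unique winner only if it contains all voters, and
that winner is $b\ne c$.
\item[V3.] Some part has a size other than $k$ and $t$, and it promotes
everyone. So the final round is $E$, which $b$ wins alone.
\item[V4.] One part contains at least two of the three voters who approve
of $c$, and $c$ wins that part alone. The other part is tied, since it is
empty or has at least $Q$ candidates with the top score of~1. So $c$ is
the only finalist.
\end{description}
Hence a successful action leads to an open election $E-K$. Then $|K|=k$,
so this election displays $x$ by (L1), and the word $w$ of its marked
candidate satisfies $R(x,w)$.

Conversely, suppose $R(x,w)$ holds, and take $K$ from (L2). Then $E-K$ is
open and elects $a$ alone. Write $E=(C,V)$. The following actions succeed.
\begin{description}
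\item[C1, V1.] Delete $K$, or add $P-K$.
\item[C2.] Use $(K,C-K)$. The part $K$ is tied and so is eliminated. The
final round is $E-K$ or, with a run-off, contains only $a=c$.
\item[C3.] Use $C_1=K\cup\{f\}$, which promotes only $f$. The other part
has $t-k-1$ members, all of whom advance. So the final round is $E-K$.
\item[C4, C5.] Use $(C-K,K)$. The first part contains $c$ and eliminates it.
\item[V2, V3, V4.] Use $(V-K,K)$. The second part elects $a$ alone in mode
V3. In modes V2 and V4 it is tied and has no survivor. So $a$ is the only
finalist.\qedhere
\end{description}
\end{proof}

\subsection{Resistance in the Worst Case}

The next lemma is an explicit construction, which we give in
Appendix~\ref{a:defer}.

\begin{lemma}\label{l:explicit}
Given $x\in\{0,1\}^\lambda$, one can construct in deterministic polynomial
time a prepared instance that carries $x$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:main}, part 1]
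The control problem is in NP because $\U$ is computable in polynomial time.
Choose $g$ as in~\eqref{e:univ} for an NP-complete $L$. Pad the input with
zeros to length $\lambda$ and apply Lemma~\ref{l:explicit}. By
Lemma~\ref{l:det} this is a many-one reduction, and on its Yes instances
the chair achieves a goal that fails in the uncontrolled election.
\end{proof}

\subsection{Resistance on Average}

We must now plant a given $x$ in a random election without disturbing the
distribution. We do so by changes too small to affect whether the instance
is prepared.

In a C-mode, reserve for each pair of candidates a group of $t^2$ voters,
with the groups disjoint. A voter in the group of $\{d,d'\}$ is
\emph{free} if $d$ and $d'$ are adjacent in that vote. A \emph{variant} of
the election is obtained by letting some free voters swap their respective
pairs. Each swap changes only that pair's margin. A \emph{labeling} is any
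assignment of labels to the pairs.

In a V-mode, cut each vote into consecutive \emph{blocks} of $Q$ positions.
A \emph{variant} is obtained by reordering candidates within blocks. A
\emph{labeling} is a choice of all these orders, and so it determines the
variant.

In both cases, being variants of each other is an equivalence relation. On
input $x\in\{0,1\}^\lambda$, our planting procedure does the following.
\begin{description}
\item[Step 1.] If $\Phi$ is regular, draw an election $E_0$ with $t$ items,
in the mode serving $\Phi$, from impartial culture. Let $c$ be a uniformly
random nonspoiler if $\Phi$ is constructive, and the first Borda winner of
$E_0$ otherwise.

If $\Phi$ is exceptional, choose $c$ uniformly and draw $E_0$ from
impartial culture conditioned on an event $A_c$. In mode C5, $A_c$ says
that $M(c,d)>2t^2$ for all $d\ne c$. In mode V4, it says that the first
three voters rank $c$ first.

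Fail if $c$ is a spoiler or if, in a C-mode, some pair has fewer than
$\lambda^4$ free voters.
\item[Step 2.] Draw a uniformly random labeling, and let $x'$ be the string
displayed under it. For each $j$ with $x_j\ne x'_j$, exchange the labels
$p_j$ and $q_j$ everywhere. (In a V-mode this swaps two positions in every
block.)
\item[Step 3.] Draw a uniformly random variant $E$ of $E_0$ among those with
the resulting labeling. Fail if $\Phi$ is destructive and $c$ is not a
winner of the uncontrolled election. Otherwise output $(E,c)$.
\end{description}

We analyze the three steps in turn. The proof of the first lemma, which
rests on an estimate for the gaps between Borda scores, is in
Appendix~\ref{a:defer}.

\begin{lemma}\label{l:prepared}
Under impartial culture, $A_c$ has probability at least $t^{-7}$ in mode C5
and probability $m^{-3}$ in mode V4. For every $\Phi$, with probability
$1-O(1/\lambda)$, Step~1 does not fail and there are $P$ and $a$ such that
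$(E,c)$ is prepared with pool $P$ and target $a$ for every variant $E$ of
$E_0$, with the same safe candidate throughout (where one is required).
\end{lemma}

\begin{lemma}\label{l:labels}
Fix $E_0,c,P,a$ as in Lemma~\ref{l:prepared}. For every $x$, with
probability $1-O(1/\lambda)$ over Step~2, every variant with the resulting
labeling carries $x$.
\end{lemma}

\begin{proof}
We show that with probability $1-O(1/\lambda)$ the uniformly random
labeling satisfies (L2) and the following condition.
\begin{itemize}
\item[($*$)] Each $D_j$ is nonzero, and it keeps its sign when any $k$ items
are removed.
\end{itemize}
This suffices. Exchanging $p_j$ and $q_j$ negates $D_j$, both before and
after the removal of $k$ items, and it changes no word and no mark. (In a
V-mode, $D_j$ is always read at the same safe candidate $b$.)

\emph{Condition} ($*$). The variable $D_j$ is a sum of $\nu$ independent
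terms, each equal to $1$ or $-1$ with probability $1/Q$ apiece and
otherwise~$0$. Here $\nu=\binom t2$ in a C-mode and $\nu=t$ in a V-mode. By
the Berry--Esseen theorem,
\[
\Pr[\,|D_j|\le h\,]=O\bigl(h\sqrt{Q/\nu}\bigr)\qquad(h\ge1).
\]
In a V-mode, removing $k$ items changes $D_j$ by at most $h=k$. In a C-mode,
Hoeffding's inequality shows that with probability
$1-e^{-\Omega(\lambda^2)}$, for all $d$ and $j$, the pairs containing $d$
contribute at most $\lambda\sqrt t$ to $D_j$ in absolute value. Removing $k$
items then changes $D_j$ by at most $h=k\lambda\sqrt t+k^2=O(\lambda^9)$. In
both cases $h\sqrt{Q/\nu}=O(\lambda^{-5/2})$, and we take a union bound
over~$j$.

\emph{Condition} (L2). Expose the labels at $a$. With probability
$1-e^{-\Omega(\lambda)}$, each witness label and each check label occurs on
an item of $P$, at least $k$ items of $P$ have labels of neither kind, and
at least $t/2$ items in all have noncheck labels. Assume this, and fix $w$.
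For each witness or check label whose parity at $a$ is wrong, put one pool
item with that label into $K$. Fill $K$ up to size $k$ with pool items
whose labels are of neither kind. Then $a$ is marked and has word $w$ in
$E-K$, and $K$ depends only on $w$ and the exposed labels.

Let $d\ne a$ be a candidate of $E-K$. Given the exposed labels, the labels
of different items at $d$ are independent. For a set $S$ of check labels,
let $\pi_i(S)$ be the conditional probability that the label of item $i$ at
$d$ is in $S$. For at least $t/3$ of the remaining items we have
$1/Q\le\pi_i(S)\le1/2$ for all nonempty $S$. Indeed, in a C-mode each item
other than $a$ and $d$ has $\pi_i(S)=|S|/Q$. In a V-mode, each voter with a
noncheck label at $a$ has $\pi_i(S)=|S|/(Q-1)$ if $a$ and $d$ share a
block, and $\pi_i(S)=|S|/Q$ if not. Fourier inversion on the $2\lambda$
parities, with the product ranging over the remaining items, gives
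\[
\Pr[d\text{ is marked}]
\le 2^{-2\lambda}\sum_S\prod_i|1-2\pi_i(S)|
\le 2^{-2\lambda}+(1-2/Q)^{t/3}.
\]
The sum of this bound over all $d$ and all $2^\lambda$ strings $w$ is
$e^{-\Omega(\lambda)}$.
\end{proof}

\begin{lemma}\label{l:uniform}
Fix an outcome $(E_0,c)$ of Step~1 that does not fail. If $x$ is uniform,
then the probability that Step~3 draws a given variant is
$1\pm e^{-\Omega(\lambda^2)}$ times its probability under the uniform
distribution on the variants of $E_0$.
\end{lemma}

\begin{proof}
The string $x\oplus x'$ is uniform and independent of the labeling first
drawn in Step~2. Each fixed set of exchanges permutes the labelings. So the
labeling passed to Step~3 is exactly uniform. This settles the V-modes.

In a C-mode, consider a uniformly random variant. The margins of different
pairs are independent. The number of voters who prefer $d$ to $d'$ is a
constant plus a sum of at least $\lambda^4$ fair bits. By Fourier inversion,
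it takes each residue modulo $2Q$ with probability $(1\pm\eta)/(2Q)$, where
\[
\eta=2Q\bigl(\cos(\pi/(2Q))\bigr)^{\lambda^4}=e^{-\Omega(\lambda^2)}.
\]
Each label corresponds to two of these residues. So every labeling occurs,
with probability between $(1-\eta)^{t^2}$ and $(1+\eta)^{t^2}$ times the
uniform probability. Given its labeling, the variant is distributed as in
Step~3.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}, parts 2 and 3]
Choose a large $g$ as in~\eqref{e:univ}. Given $y\in\{0,1\}^\ell$, the map
$\rho$ appends random bits to get $x\in\{0,1\}^\lambda$ and runs the planting
procedure. All sampling can be done by rejection with inverse-polynomial
success probability. For $A_c$ this follows from Lemma~\ref{l:prepared}. For
Step~3 in a C-mode, we treat each pair separately, and a trial succeeds with
probability at least $1/(2Q)$. We fail after polynomially many unsuccessful
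trials. This adds at most $e^{-\lambda}$ to the probability of failure and
raises the probability of no instance.

By Lemmas~\ref{l:det}, \ref{l:prepared}, and~\ref{l:labels}, for every $y$
the output is, with probability $1-O(1/\lambda)$, a prepared instance that
carries $x$. Lemma~\ref{l:det} and~\eqref{e:univ} then give the correct
answer and the recovery of witnesses. Since $\lambda\ge\max(2^g,\ell)$, the
error probability is at most $1/10$ and is $O(1/\ell)$.

Now let $y$, and hence $x$, be uniform. Let $\sigma_\ell$ be the size of a
standard instance. The distribution of $E_0$ is pointwise at most $\beta$
times impartial culture, where $\beta=1$ for regular types and
$\beta\in\{t^7,m^3\}$ for exceptional types. Impartial culture is uniform on
each class of variants. So by Lemma~\ref{l:uniform} the distribution of $E$
is pointwise at most $2\beta$ times impartial culture. For each possible
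output $(E,c)$, the distribution $\IC(\sigma_\ell)$, given $E$, chooses $c$
with probability at least $1/m$. Thus
\[
\Pr[\rho(y)=I]\le 2\beta m\cdot\IC(\sigma_\ell)(I).
\]
Let $N(\ell)$ be a polynomial bound on the entries of $\sigma_\ell$. Passing
to $\IC_{N(\ell)}$ costs a factor of at most $(N(\ell)+1)^4$. This proves
part~2.

For regular types, the same argument shows that $E$ is within distance
$O(1/\lambda)$ of impartial culture. In the constructive case $c$ is uniform
and independent of $E_0$, and Lemma~\ref{l:uniform} holds for each fixed~$c$.
In the destructive case $c$ is, with probability $1-O(1/\lambda)$, the unique
winner of the uncontrolled election. In both cases $(E,c)$ is therefore
within distance $O(1/\lambda)$ of $\IC(\sigma_\ell)$. This proves part~3.
\end{proof}

A \emph{heuristic scheme} for a problem with distributions indexed by $N$ is
a randomized algorithm that, given also $N$ and $\delta>0$, runs in time
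polynomial in $N$ and $1/\delta$ and errs with probability at most $\delta$
over the instance and its coins. Impagliazzo and Levin
(\cite{IL}, see also~\cite{BT}) proved that if every NP language has a
heuristic scheme under the uniform distribution, then every NP language has
one under every polynomial-time samplable ensemble.

\begin{corollary}
If even one of the twenty-two control problems of $\U$ has a heuristic scheme
under $(\IC_N)$, then every NP language has one under every polynomial-time
samplable ensemble.
\end{corollary}

\begin{proof}
Let $L\in\mathrm{NP}$, and take $\rho$ and $p$ from Definition~\ref{d:avg}.
Run the scheme on $\rho(y)$ with error parameter $\delta/(20p(\ell))$. By
domination and Markov's inequality, for all but a $\delta/2$ fraction of the
strings $y$ this decides $y\in L$ with probability at least $4/5$. A majority
vote over repetitions lowers the error on those strings to $\delta/2$. Now
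apply the Impagliazzo--Levin theorem.
\end{proof}

\subsection{Resistance on Almost All Elections}

Call a language \emph{$\delta$-hard} if every polynomial-size circuit family
errs on at least a $\delta(\ell)$ fraction of $\{0,1\}^\ell$ for infinitely
many $\ell$.

\begin{corollary}\label{c:often}
Let $\Phi$ be any of the nineteen regular types, and consider $\Phi$-control
for $\U$.
\begin{enumerate}
\item If one-way functions exist, there are polynomially bounded sizes
$\sigma_\kappa$ such that, under $\IC(\sigma_\kappa)$, control is possible
with probability $1-O(1/\kappa)$, but each randomized polynomial-time chair
finds a successful action with probability $O(1/\kappa)$.
\item If some NP language is $1/\mathrm{poly}(\ell)$-hard, there are
polynomially bounded sizes $\sigma_\ell$ such that every polynomial-size
circuit family, for infinitely many $\ell$, decides the control problem
correctly with probability at most $1/2+\ell^{-0.3}$ under $\IC(\sigma_\ell)$.
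\end{enumerate}
\end{corollary}

\begin{proof}
One-way functions yield universal one-way hash functions~\cite{Rom,HHRVW}. In
particular, they yield polynomial-time, length-decreasing functions $F_z$,
with keys and inputs of length polynomial in $\kappa$, such that for uniform
$z$ and $v$ no efficient algorithm finds a $v'\ne v$ with $F_z(v')=F_z(v)$,
except with negligible probability. For each $z$, at least half of all inputs
$v$ have such a partner. Read a string $y$ of suitable polynomial length
$\ell(\kappa)$ as $\kappa$ pairs $(z,v)$, and let a witness be a partner for
any one of them. A uniform $y$ has a witness with probability at least
$1-2^{-\kappa}$. An efficient algorithm finds one with only negligible
probability, since a single challenge can be placed in a random one of the
$\kappa$ positions. The first claim now follows from Theorem~\ref{t:main},
part~3.

O'Donnell~\cite{OD} proved that if NP contains a $1/\mathrm{poly}(\ell)$-hard
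language, then it contains a $(1/2-\ell^{-0.33})$-hard language $L$. Apply
Theorem~\ref{t:main}, part~3, to this $L$. Composing a circuit for the control
problem with $\rho$ and fixing the best coins gives a circuit for $L$ whose
success probability is smaller by at most $O(1/\ell)$.
\end{proof}

The restriction to regular types is not a defect of $\U$. The next theorem,
proved in Appendix~\ref{a:defer}, applies to all anonymous, neutral systems,
whatever their complexity.

\begin{theorem}\label{t:limits}
Fix an anonymous, neutral election system, and draw an election with $m\ge2$
candidates and $n\ge2$ voters from impartial culture. In model TE the
following hold, with absolute implied constants.
\begin{enumerate}
\item If $n\ge(\ln m)^2$, then with probability $1-O(m^{-1/2})$ each candidate
$c$ is eliminated, with or without a run-off, by some partition
$(\{c,d\},C-\{c,d\})$.
\item Let $\mu=\min(m,n)$. With probability $1-O(\mu^{-1/3}\log\mu)$, each
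candidate is eliminated by some partition of the list of votes into a prefix
and a suffix.
\end{enumerate}
\end{theorem}

So for an exceptional type, with $m$ and $n$ growing and polynomially related,
the answer is almost always Yes, however $c$ is chosen. If winners can be
computed in polynomial time, the chair also finds a successful action by
trying at most $m+n$ partitions. In this regime, then, no anonymous, neutral,
polynomial-time system satisfies either conclusion of Corollary~\ref{c:often}
for any exceptional type.

\section{Conclusions}

One polynomial-time election system can resist all twenty-two standard control
types both in the worst case and on average over uniformly random votes,
without consulting candidate names. Assuming one-way functions, exactly
nineteen of the types can be made hard on almost all elections by an
anonymous, neutral, polynomial-time system, at suitable sizes with
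polynomially related numbers of candidates and voters. We leave open how many
types can be almost always hard at all such sizes simultaneously, and whether
a natural system can have average-case NP-complete control problems under
impartial culture.

\appendix
\section{Deferred Proofs from Section~\ref{s:results}}\label{a:defer}

\subsection{Explicit Instances}

\begin{proof}[Proof of Lemma~\ref{l:explicit}]
In all modes, let $P$ consist of the last $2k$ items. We will arrange that each
witness label and each check label occurs exactly once at $a$, on an item
of~$P$, and that all other labels at $a$ are blank. Given $w$, we then remove
the items with label $u_j$ at $a$ for which $w_j=0$, along with enough blank
pool items to make $k$ in all. So (L2) holds, provided that no other candidate
can ever be marked.

\emph{C-modes.} The candidates are $1,\ldots,t$. Let $c=a=t-2k$ in the
constructive case, and $c=1$ and $a=2$ in the destructive case. Label the pairs
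containing $a$ as above. For each $j$ with $x_j=1$, give label $p_j$ to $k+1$
new, mutually disjoint pairs that avoid $a$. Make all other pairs blank. Then
(L1) holds. Each candidate other than $a$ sees at most one check label, and so
is never marked.

Let $H=4Qt$. For $d<d'$, choose an odd $M(d,d')\in[H,H+4Q)$ that has the
prescribed label. To realize these margins, start with the vote $1>\cdots>t$.
Following McGarvey~\cite{McG}, the two votes $d>d'>Z$ and
$Z^{\mathrm{rev}}>d>d'$, where $Z$ lists the other candidates, raise $M(d,d')$
by~2 and change no other margin. This takes fewer than $n$ votes in all. Since
$n$ is odd, we can fill up to $n$ with pairs of opposite votes.

In any candidate set containing $d<d'$, the Borda score of $d$ exceeds that of
$d'$ by
\[
M(d,d')+\frac12\sum_{f\ne d,d'}\bigl(M(d,f)-M(d',f)\bigr)\ge H-2Qt>0.
\]
So candidate 1 is safe and candidate $t-2k$ is hopeless. Candidate 1 also beats
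everyone else. Thus the instance is prepared.

\emph{V-modes.} Take distinct \emph{special} candidates $a$ and $b$, and in
mode V4 a third special candidate $c$. In the other modes let $c=a$ if $\Phi$ is
constructive and $c=b$ otherwise. List the remaining, \emph{ordinary}
candidates, and cut the last $3Qt$ entries of the list into groups
$G_1,\ldots,G_t$ of $3Q$ consecutive entries. Voter $i$ orders the ordinary
candidates as in the list, but with $G_i$ moved to the front. Insert the special
candidates so that
\begin{itemize}
\item $b$ is in the third block;
\item $a$ is in the second block if $i\in P$, and in the last block otherwise;
\item in mode V4, $c$ is in the first block if $i\le3$, and in the last block
otherwise.
\end{itemize}
Choose the positions within these blocks so that the labels at $a$ are as above,
exactly $k+1$ voters have label $p_j$ at $b$ for each $j$ with $x_j=1$, and all
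other labels at special candidates are blank.

The index of an ordinary candidate among the ordinary candidates takes at most
two values modulo $Q$ over all votes, and its position exceeds its index by at
most~3. So it sees at most eight distinct labels and is never marked.

Each candidate other than $b$ is either below $b$ in every vote or in the lower
half of all but at most $2k$ votes. Since $(t-4k)(m/2-3Q)>2km$, candidate $b$ is
safe. This gives (P2) and (L1). In mode V3, among any $k$ pool voters, each
candidate other than $a$ is either always below $a$ or in the lower half of at
least $k-1$ votes, whereas $a$ is always in the top $2Q$ positions. So $a$ is
their unique Borda winner. In mode V4, the first block of voter $i$ contains
only members of $G_i$ and, if $i\le3$, candidate $c$. So (P3) holds.
\end{proof}

\subsection{Random Instances Are Prepared}

\begin{lemma}\label{l:gap}
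Let $m\le\lambda^{40}$ be even, let $n\ge\lambda^8$, and put
$\Delta=m\sqrt n/(8\lambda^2)$. Under impartial culture:
\begin{enumerate}
\item With probability $1-O(1/\lambda)$, some candidate's Borda score exceeds
all others by at least $\Delta$.
\item For a fixed candidate $c$ and $r\ge1$, the probability that fewer than $r$
candidates exceed the score of $c$ by more than $\Delta/2$ is at most
$2r/m+e^{-\Omega(\lambda^2)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B_r(\gamma)$ be the event that fewer than $r$ candidates $d\ne c$ have
$\mathrm{score}(d)>\mathrm{score}(c)-\gamma$. Put
$\varepsilon=1/(\lambda^2\sqrt n)$. In each vote that has $c$ in its lower half,
independently with probability $\varepsilon$, move $c$ up $m/2$ positions. By a
Chernoff bound, with probability $1-e^{-\Omega(\lambda^2)}$ at least
$\varepsilon n/4$ votes change. Then $c$ gains at least $\Delta$ points, and no
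one else gains any.

Let $Z$ be the number of votes with $c$ in the upper half minus the number with
$c$ in the lower half. Relative to impartial culture, a modified vote has density
$1+\varepsilon$ or $1-\varepsilon$, according to the half containing~$c$. So the
modified election has density at most $e^{\varepsilon Z}$. By Hoeffding's
inequality it satisfies $Z\le\varepsilon n+\lambda\sqrt n$, and hence
$\varepsilon Z\le2/\lambda$, with probability at least $1-e^{-\lambda^2/2}$.
Therefore
\begin{equation}\label{e:shift}
\Pr[B_r(\gamma)]\le e^{2/\lambda}\Pr[B_r(\gamma+\Delta)]+e^{-\Omega(\lambda^2)}.
\end{equation}
By symmetry $\Pr[B_1(0)]\ge1/m$, so~\eqref{e:shift} gives
$m\Pr[B_1(\Delta)]\ge1-O(1/\lambda)$. The events $B_1(\Delta)$ for different
choices of $c$ are disjoint, which proves the first claim. In any election,
$B_r(\Delta/2)$ holds for at most $r$ choices of $c$, so it has probability at
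most $r/m$. Taking $\gamma=-\Delta/2$ in~\eqref{e:shift} proves the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:prepared}]
Unless we say otherwise, any $P$ and $a$ that satisfy (P1) will do. In a C-mode,
the number of free voters of a pair is binomial with mean $2t$. So under
impartial culture some pair has fewer than $\lambda^4$ of them with probability
only $e^{-\Omega(t)}$.

\emph{Modes C1--C4.} With probability $1-O(1/\lambda)$, all margins of $E_0$
satisfy $2t^2<|M(d,d')|\le\lambda\sqrt n$. Indeed, for each pair the lower bound
fails with probability $O(t^2/\sqrt n)=O(t^{-6})$, and the upper bound with
probability at most $2e^{-\lambda^2/2}$. Passing to a variant changes each margin
by at most $2t^2$ and each score by at most $t^3$. Removing at most $2k$
candidates then changes each score difference by at most
$2k(\lambda\sqrt n+2t^2)$. The total change is $O(\lambda^3\sqrt n)$, which is
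less than $\Delta/2=\lambda^{10}\sqrt n/16$.

Apply Lemma~\ref{l:gap} with $r=2k+1$. With probability $1-O(1/\lambda)$, the
Borda winner $b$ of $E_0$ is safe in all variants and, in the constructive case,
$c$ is hopeless in all variants. By symmetry, $b$ is a spoiler with probability
at most $2k/t$. In mode C3, choose a candidate $f$ that beats at least $(t-1)/2$
others, and let $P$ consist of $2k$ of those others, excluding $c$. No variant
changes who beats whom, so (P3) holds.

\emph{Mode C5.} Given $A_c$, candidate $c$ is the Condorcet winner of every
variant. It remains to show that $\Pr[A_c]\ge t^{-7}$, since this also keeps the
conditional probability of too few free voters at $e^{-\Omega(t)}$.

Generate each vote by giving the candidates independent uniform utilities in
$[-1,1]$. Let $y_i$ be voter $i$'s utility for $c$, and let $Y=\sum_i y_i$, which
has variance $n/3$. By the Berry--Esseen theorem, whose error term here is
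$O(t^{-8})$,
\[
\Pr\bigl[Y\ge(2\sqrt{\ln t}+1)\sqrt n\,\bigr]=t^{-6-o(1)}.
\]
Given the $y_i$, each $M(c,d)$ is a sum of $n$ independent signs and has mean~$Y$.
By Hoeffding's inequality it is below $Y-2\sqrt{n\ln t}$ with probability at most
$t^{-2}$. So on the displayed event, with probability at least $1-1/t$, all
margins of $c$ are at least $\sqrt n>2t^2$.

\emph{Modes V1--V3.} Passing to a variant and removing at most $2k$ voters
changes each score by at most $tQ+2km=O(\lambda^2m)$, whereas
$\Delta=\lambda^4m/8$. So with probability $1-O(1/\lambda)$ the Borda winner $b$
of $E_0$ is safe in all variants. All other candidates are then hopeless. In the
constructive case, $c=b$ has probability at most $1/m$.

For mode V3, put $h=Q\lfloor m/(20Q)\rfloor$. For each candidate $a$, let $P_a$
consist of the first $2k$ voters that rank $a$ in the top $h$ positions. These
voters exist with probability $1-e^{-\Omega(t)}$. Given the positions of $a$, each
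of them independently ranks a given $d\ne a$ in the top $2h$ positions with
probability at most $1/9$. So with probability $1-e^{-\Omega(k)}$ fewer than $k/2$
of them do. By a union bound this holds for all $a$ and $d$ at once. It then holds
in all variants, since $Q$ divides $h$. Over any $k$ voters of $P_a$, the positions
of $a$ sum to at most $kh$, and those of any $d\ne a$ sum to more than $kh$. So
choose $a$ as (P1) requires, and let $P=P_a$.

\emph{Mode V4.} Clearly $\Pr[A_c]=m^{-3}$. Apply Lemma~\ref{l:gap} to the last
$t-3$ votes. The first three votes change each score by at most $3m$, so as before,
with probability $1-O(1/\lambda)$ one candidate is safe in all variants. Apart from
the occurrences of $c$ in the first three votes, two given first blocks intersect
with probability $O(Q^2/m)$, and a given later first block contains $c$ with
probability $Q/m$. Since $t^2Q^2/m=O(\lambda^{-11})$, condition (P3) holds with the
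required probability when $P$ consists of the last $2k$ voters. Variants do not
change which candidates are in a first block.
\end{proof}

\subsection{The Three Exceptional Types}

We may assume that $m$ is large in part~1 of Theorem~\ref{t:limits}, and that $\mu$
is large in part~2.

\begin{proof}[Proof of Theorem~\ref{t:limits}, part 1]
Fix $c$. By a union bound, it suffices to show that $c$ is the unique winner of all
the elections $(\{c,d\},V)$ with probability $O(m^{-3/2})$. By anonymity, the
outcome of $(\{c,d\},V)$ depends only on $M(c,d)$. Call a value of this margin
\emph{bad} (for $d$) if it does not make $c$ the unique winner. By neutrality, at
least one of $j$ and $-j$ is bad for each possible value $j$.

Use the utilities $y_i$ and their sum $Y$ from the preceding proof. Given
$y=(y_1,\ldots,y_n)$, the margins $M(c,d)$ are independent. Each is distributed as a
sum $X$ of independent signs with means $y_1,\ldots,y_n$. Call $y$ \emph{typical} if
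\[
|Y|\le\sqrt{n\ln m}\qquad\text{and}\qquad\sum_i(1-y_i^2)\ge0.65n.
\]
Since $\Ex e^{\theta y_i}=\sinh(\theta)/\theta\le e^{\theta^2/6}$, the first
condition fails with probability at most $2m^{-3/2}$. Since $\Ex(1-y_i^2)=2/3$, the
second fails with probability $e^{-\Omega(n)}=O(m^{-3/2})$.

Fix a typical $y$, and let $\Lambda(\theta)=\ln\Ex e^{\theta X}$. Then
$\Lambda(0)=0$, $\Lambda'(0)=Y$, and
\[
\Lambda''(\theta)=\sum_i\frac{1-y_i^2}{(\cosh\theta+y_i\sinh\theta)^2}\ge0.6n
\qquad\text{for }|\theta|\le0.01.
\]
Let $j\equiv n\pmod2$ with $|j|\le\sqrt n$. As $n\ge(\ln m)^2$, we have
$|j-Y|\le0.006n$. So $\Lambda'(\theta)=j$ for some $|\theta|\le0.01$, and
\[
\Lambda(\theta)-\theta j\ge\theta(Y-j)+0.3n\theta^2\ge-\frac{(j-Y)^2}{1.2n}.
\]
Let $\Pr_\theta$ be the measure with density $e^{\theta X-\Lambda(\theta)}$. Under
it, $(X+n)/2$ is a sum of independent Bernoulli variables whose mean is an integer.
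Such a mean is also a most probable value~\cite{Dar}. By Chebyshev's inequality,
$\Pr_\theta[|X-j|<2\sqrt n]\ge3/4$, and this event comprises at most $3\sqrt n$
values of $X$. So $\Pr_\theta[X=j]\ge1/(4\sqrt n)$, and
\[
\Pr[X=j]=e^{\Lambda(\theta)-\theta j}\,{\Pr}_\theta[X=j]
\ge\frac1{4\sqrt n}\exp\Bigl(-\frac{(1+\sqrt{\ln m})^2}{1.2}\Bigr).
\]
For each $d$, at least $\sqrt n/3$ of these values $j$ are bad. Thus $M(c,d)$ is bad
with probability at least $m^{-5/6-o(1)}\ge m^{-0.9}$. The probability that no margin
is bad is at most $(1-m^{-0.9})^{m-1}=O(m^{-3/2})$.
\end{proof}

For part 2 we show that two electorates with a small overlap rarely agree.

\begin{lemma}\label{l:overlap}
Fix an anonymous, neutral system. Let $S$ and $T$ be sets of at least $s_0\ge1$
voters each, and put $\gamma=|S\cap T|/\sqrt{|S||T|}$. Under impartial culture, the
probability that $(C,S)$ and $(C,T)$ have the same unique winner is at most
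\[
\frac1m+\gamma\sqrt{\frac1{s_0}+\frac3m}+\gamma^2.
\]
\end{lemma}

\begin{proof}
Let $\varphi_d$ and $\psi_d$ be the indicators that $d$ is the unique winner of
$(C,S)$ and of $(C,T)$, respectively. We use the Efron--Stein
decomposition~\cite{ES}: A function $\varphi$ of independent variables is a sum of
components $\varphi^A$, one for each set $A$ of variables, where $\varphi^A$ depends
only on $A$ and has mean zero in each variable of $A$. Components for different sets
are orthogonal. Put
\[
W_r=\sum_d\sum_{A\subseteq S,\,|A|=r}\Ex(\varphi_d^A)^2,
\]
and define $W'_r$ likewise from the $\psi_d$. Then
$\sum_rW_r=\sum_d\Ex\varphi_d\le1$, and $W_0\le1/m$ by neutrality. By anonymity,
$\Ex(\varphi_d^A)^2$ is the same for all $A\subseteq S$ of a given size. So the
subsets of $S\cap T$ contribute at most $(|S\cap T|/|S|)^rW_r$ to $W_r$. The same
statements hold for $T$. By the Cauchy--Schwarz inequality, the probability in
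question is
\[
\sum_d\sum_{A\subseteq S\cap T}\Ex[\varphi_d^A\psi_d^A]
\le\sum_r\gamma^r\sqrt{W_rW'_r}
\le\frac1m+\gamma\sqrt{W_1W'_1}+\gamma^2.
\]
It remains to show that $W_1\le\sqrt{1/s+3/m}$, where $s=|S|$. The bound for $W'_1$
is analogous.

Let $\pi_j$ be the probability that $(C,S)$ has a unique winner and that a given voter
of $S$ ranks it in position $j$. By anonymity this does not depend on the voter. By
neutrality it is unchanged by conditioning on that voter's vote. Put
$\alpha_j=\pi_j-\frac1m\sum_{j'}\pi_{j'}$ and $\|\alpha\|^2=\sum_j\alpha_j^2$. If
$\mathrm{pos}_i(d)$ is the position of $d$ in vote $i$, then
$\varphi_d^{\{i\}}=\alpha_{\mathrm{pos}_i(d)}$. Hence $W_1=s\|\alpha\|^2$.

Let $X_d=\sum_{i\in S}\alpha_{\mathrm{pos}_i(d)}$. This is a sum of independent terms
of mean zero, so $\Ex X_d^4\le\|\alpha\|^4(s/m+3s^2/m^2)$. Since $\sum_j\alpha_j=0$,
\[
s\|\alpha\|^2=s\sum_j\alpha_j\pi_j=\Ex\sum_d\varphi_dX_d
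\le\Ex\max_d|X_d|
\le\Bigl(\sum_d\Ex X_d^4\Bigr)^{1/4}
\le\|\alpha\|\Bigl(s+\frac{3s^2}m\Bigr)^{1/4}.
\]
Thus $\|\alpha\|\le(s+3s^2/m)^{1/4}/s$, which gives $W_1\le\sqrt{1/s+3/m}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:limits}, part 2]
Cut the list of votes into $J=\lfloor\mu^{1/3}\rfloor$ consecutive segments whose sizes
differ by at most one. For $0\le j\le J$, let $S_j$ consist of the first $j$ segments
and $T_j$ of the rest.

Suppose some candidate $c$ survives the first round for every partition $(S_j,T_j)$. By
neutrality, an election with $m\ge2$ candidates and no voters has no unique winner. So
$c$ is the unique winner for $S_J$ but not for $S_0$. Take the least $j$ such that $c$ is
the unique winner for $S_j$. Since $c$ survives $(S_{j-1},T_{j-1})$, it is also the unique
winner for $T_{j-1}$.

The sets $S_j$ and $T_{j-1}$ share exactly one segment. So Lemma~\ref{l:overlap} applies to
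them with $s_0=\Omega(\mu^{2/3})$ and with overlap $\gamma_j\le2/\sqrt{j(J+1-j)}$. We have
$\sum_j\gamma_j=O(1)$ and $\sum_j\gamma_j^2=O((\log J)/J)$. Summing over $j$, the probability
that such a candidate $c$ exists is at most
\[
\frac Jm+O(\mu^{-1/3})+O\Bigl(\frac{\log J}J\Bigr)=O(\mu^{-1/3}\log\mu).\qedhere
\]
\end{proof}

\end{document}
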